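# The Interpolation Threshold of Linear Echo State Networks in Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how large a linear echo-state network must be for its training error on a one-step-ahead forecasting task to vanish. For a noiseless network of $n$ nodes trained on $T$ samples of a stationary Gaussian signal, the threshold is in general not $n=T$. It is reached when the maximal group delay of the connectivity matrix, an explicit function of its eigenvalues, equals $T$. Between this point and $n=T$, the training error is exponentially small and the test error exponentially large, even for white noise. We obtain both exponents from an obstacle problem on the unit circle. Over all stable networks, a vanishing training error is attainable if and only if $n/\sqrt T\to\infty$. For strictly contractive networks, internal noise moves the threshold back to $n=T$.

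## 1. Introduction

An echo-state network (ESN) passes an input sequence through a fixed recurrent network and learns only a linear readout (Jaeger, 2001). Couillet, Wainrib, Sevi and Tiomoko Ali (2016) derived deterministic equivalents for the training and test errors of linear ESNs with internal noise, when the size $n$ and the training length $T$ grow proportionally. Their analysis splits at $n=T$, where the readout starts to interpolate. They warn that their formulas cannot be extrapolated to the noiseless network.

Two features of that work prompt a question. Its formulas involve a Toeplitz matrix $\mathcal R$ which is scalar for i.i.d. connectivity but not for symmetric connectivity, so a network may spend its degrees of freedom unevenly across frequencies. Also, its main experiments are forecasting tasks, in which each target is fed into the network at the next step. *Is $n=T$ then really the size at which the training error of a forecaster vanishes?* We show that it is not, and compute the true threshold.

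With independent samples and nondegenerate features, interpolation and the peak of the test error occur at $n=T$ (Hastie et al., 2022). Particular data models can move or multiply the peaks (Li and Sonthalia, 2023; Huang et al., 2026), and Moakher et al. (2025) observe no peak for the ridge-trained linear ESNs they study. For a single trajectory, guarantees such as those of Simchowitz et al. (2018) require $T$ well above $n$, and Naeem and Pajic (2023) describe difficulties caused by large Jordan blocks.

The closest earlier work is that of Mikusheva and Sølvsten (2024). They show that feedback from the target into many autocorrelated regressors biases least squares and lowers the residual variance. Their feedback has finitely many lags and is bounded relative to an exogenous part of the regressors. A noiseless ESN has no exogenous part, and we find that the same mechanism then produces a phase transition.

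Our findings are the following.

1. While the group delay stays below $T$ by a fixed factor, the training error is bounded away from zero. This holds at every noise level and for arbitrarily non-normal connectivity.
2. Without noise this condition is sharp. Beyond it, we give the exact exponential rates of both errors.
3. The peak of the test error at $n=T$ widens into an interval of values of $n/T$ on which that error is exponentially large.
4. Over all stable noiseless networks, the smallest training error is $\exp(-\Theta(n^2/T))$ for $\sqrt T\ll n\ll T$.
5. For strictly contractive connectivity, any internal noise that is not exponentially small restores the threshold $n=T$.

Section 2 states the results, Section 3 evaluates them for standard networks, and Section 4 discusses their limits. Proofs are in the appendices.

*Notations:* On the unit circle we write $z=e^{i\theta}$, $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$ and $\|f\|=\langle|f|^2\rangle^{1/2}$. A sequence with spectral density $s$ has variance $\langle s\rangle$. The Poisson kernel is $P_\lambda(\theta)=(1-|\lambda|^2)/|1-\lambda z|^2$. The operator $\Lambda$ multiplies the $k$-th Fourier coefficient by $|k|$. Its inverse on mean-zero functions is bounded from $L^2$ to $H^1$, hence to the continuous functions. The real polynomials of degree less than $N$ form the space $\mathcal P_N$, and $\rho(W)$ is the spectral radius of $W$.

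## 2. Main Results

The state $x_t\in\mathbb R^n$ is the stationary solution of
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
where $\eta\ge0$ and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent. The pair $(W,m)$ is deterministic. Random pairs independent of $(u,\varepsilon)$ are covered by conditioning.

**Assumption 1** (Forecasting task).

1. $\rho(W)<1$. If $\eta=0$, the pair $(W,m)$ is controllable, that is, $m,Wm,\dots,W^{n-1}m$ span $\mathbb R^n$.
2. The input $u$ is centered, stationary, Gaussian and independent of $\varepsilon$. Its spectral density satisfies $1/b\le s\le b$ for a fixed $b$.
3. The target is $r_t=u_{t+1}$.

With $X=[x_0,\dots,x_{T-1}]$ and $r=(r_0,\dots,r_{T-1})^{\mathsf T}$, the training error and the test error of a readout $\omega$ are
$$E_\eta=\frac1T\min_\omega\|r-X^{\mathsf T}\omega\|^2,\qquad \hat E_\eta(\omega)=\mathrm E\,(\hat u_1-\omega^{\mathsf T}\hat x_0)^2,$$
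where the expectation is over an independent run $(\hat u,\hat x)$. The task is never exactly solvable, since $\hat E_\eta(\omega)\ge1/b$ for all $\omega$.

The central quantity is the *group delay* of $W$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $W$, it is
$$d_W(\theta)=\sum_{i=1}^nP_{\lambda_i}(\theta)=\sum_{q\in\mathbb Z}\operatorname{tr}(W^{|q|})\,z^q .$$
It is positive and has mean $n$. In system identification, $d_W/T$ is known to govern the variance of fixed-pole models (Ninness et al., 1999). The following elementary identity explains its role here.

**Lemma 1** (Group delay and state spectrum). *Let $V$ and $\Gamma\succeq0$ be real square matrices with $\rho(V)<1$. Put $F=(I-zV)^{-1}\Gamma(I-zV)^{-*}$. If $\Sigma=\langle F\rangle$ is invertible, then $\operatorname{tr}(\Sigma^{-1}F)=d_V$.*

Indeed, $\Gamma=\Sigma-V\Sigma V^{\mathsf T}$ gives $F=(I-zV)^{-1}\Sigma+\Sigma(I-zV)^{-*}-\Sigma$, and $2\operatorname{Re}(1-\lambda z)^{-1}-1=P_\lambda$.

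### 2.1. Training Performance

We begin with two situations in which the training error cannot be small.

**Theorem 1** (Error floor). *Let Assumption 1 hold and let $\delta,\sigma\in(0,1)$. Suppose that one of the following holds:*

1. *$1+\max d_W\le(1-\delta)T$;*
2. *$n\le(1-\delta)T$, $\|W\|\le\sigma$, $\|m\|\le1$, $\eta\ge e^{-\alpha T}$ and $T\ge T_0$, where $\alpha,T_0>0$ are suitable constants depending only on $\delta,\sigma$.*

*Then $E_\eta\ge\kappa$ with probability at least $1-2e^{-T}$. The constant $\kappa>0$ depends only on $\delta,b$ in the first case, and on $\delta,b,\sigma$ in the second.*

The first case cannot be deduced from a constant lower bound on the whitened sample covariance. Already for a noiseless delay line, its smallest eigenvalue tends to zero when $n$ is proportional to $T$ (Onatski and Kargin, 2024).

To describe the other side of the threshold, we let the network grow.

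**Assumption 2** (Large network regime). As $n\to\infty$, $n/T\to c\in(0,1)\cup(1,\infty)$, $\limsup\rho(W)<1$, and $\frac1n\operatorname{tr}W^q$ converges for every $q\ge1$.

Then $d_W/n$ converges uniformly to an even, positive, real-analytic function $p$ with $\langle p\rangle=1$. Set
$$c_-=\frac1{\max p}\le1\le c_+=\frac1{\min p},\qquad(\ell_1,\ell_2)=\begin{cases}(cp,\,1),&c<1,\\(1,\,cp),&c>1.\end{cases}$$

**Proposition 1** (Obstacle problem). *There is a unique real $\varphi\in H^1$ such that*
$$\min\big(\varphi,\ \ell_2-\ell_1+2\Lambda\varphi\big)=0\quad\text{almost everywhere.}\tag{1}$$
*It is even and continuous, and $\min\varphi=0$. It is nonzero if and only if $c_-<c<c_+$.*

**Theorem 2** (Training exponent). *Let Assumptions 1–2 hold with $\eta=0$ and $c<1$. Then, almost surely,*
$$\frac1T\log E_0\to-\langle\varphi\rangle .$$

Thus $E_0$ is exponentially small for $c>c_-$, while by Theorem 1 it stays bounded away from zero for $c<c_-$. Neither the threshold nor the exponent depends on the input spectrum.

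**Remark 1** (Interpretation). In a narrow band of relative width $\beta$, the readout has about $\beta d_W$ degrees of freedom and the data about $\beta T$. Where $d_W>T$, least squares removes that band from the residual. A signal with a spectral gap can be predicted from its past, and this makes the rest of the residual collapse. The last step is specific to forecasting: a standard Gaussian target independent of $u$ has training error $1-c+o(1)$ for every $c<1$.

**Remark 2** (Link with the matrix $\mathcal R$). For $c<1$, Proposition 1 of Couillet et al. (2016) sets $\mathcal R_{ij}=\frac1T\operatorname{tr}(S_{i-j}\tilde{\mathcal R}^{-1})$, where $S_q$ is the lag-$q$ covariance of the propagated unit noise. Replacing $\tilde{\mathcal R}$ by its value $S_0$ at $c=0$ gives $\frac1T\operatorname{tr}W^{|i-j|}$. This Toeplitz matrix has symbol $d_W/T$, so $c_-$ is the ratio at which its limiting norm reaches one.

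If the eigenvalues may approach the unit circle, far fewer nodes suffice.

**Theorem 3** (Smallest interpolating network). *Let Assumption 1 hold with $\eta=0$ and $n\le T/32$. There are $C,\gamma>0$, depending only on $b$, such that each of the following holds with probability at least $1-3e^{-T}$.*

1. *For any given $W$, $E_0\ge e^{-C(1+n^2/T)}$.*
2. *If all eigenvalues of $W$ equal $\lambda$, where $\frac{1-\lambda}{1+\lambda}=\frac n{4000\,T}$, then $E_0\le Ce^{-\gamma n^2/T}$.*

In this range, networks with $E_0\to0$ in probability therefore exist if and only if $n/\sqrt T\to\infty$. Item 2 is realized by a chain of leaky integrators: $W=\lambda I_n+(1-\lambda)J$, with $J$ the lower shift matrix and $m$ the first basis vector.

### 2.2. Test Performance

The same function $\varphi$ gives the test error, on both sides of $n=T$.

**Theorem 4** (Test exponent). *Let Assumptions 1–2 hold with $\eta=0$. The following statements hold almost surely.*

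1. *If $c<1$, the least-squares readout $\omega$ is unique for large $n$, and*
$$\frac1T\log\hat E_0(\omega)\to\max\varphi-\langle\varphi\rangle .$$
2. *If $c>1$, interpolating readouts exist for large $n$, and*
$$\frac1T\log\min\{\hat E_0(\omega):X^{\mathsf T}\omega=r\}\to\langle\varphi\rangle .$$

*In both cases the limit is positive if and only if $c_-<c<c_+$.*

For $1<c<c_+$, every interpolating readout thus has exponentially large test error, including the one of minimal norm.

## 3. Applications

In Sections 3.1–3.3, $m$ is an independent Gaussian vector. All the pairs $(W,m)$ considered there are then almost surely controllable.

### 3.1. Bi-orthogonally invariant $W$

We have $c_-=c_+=1$ exactly when $\frac1n\operatorname{tr}W^q\to0$ for all $q\ge1$. This is the case when $W$ has i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, or is $\sigma$ times a Haar orthogonal matrix, with $0<\sigma<1$. These networks keep the classical threshold. As soon as one limiting moment is nonzero, $c_-<1<c_+$.

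### 3.2. Symmetric $W$

Let $W$ be a Gaussian Wigner matrix with limiting spectrum $[-\sigma,\sigma]$, where $0<\sigma<1$. Summing the semicircle moments gives
$$p=\operatorname{Re}\frac4{1+\sqrt{1-\sigma^2z^2}}-1 .$$
Since $\frac12(P_t+P_{-t})(\theta)=P_{t^2}(2\theta)$, the maximum is at $\theta=0$ and the minimum at $\theta=\pi/2$. Hence
$$c_-=\frac{1+\sqrt{1-\sigma^2}}{3-\sqrt{1-\sigma^2}},\qquad c_+=\frac{1+\sqrt{1+\sigma^2}}{3-\sqrt{1+\sigma^2}} .$$
For $\sigma=0.9$ the interval is approximately $(0.56,\,1.42)$. As $\sigma\to1$, $c_-\to1/3$.

### 3.3. Leaky networks

Let $W=\lambda I_n+(1-\lambda)W_0$, where $0<\lambda<1$ and $W_0$ is either as in Section 3.1 or the shift $J$. Then $p=P_\lambda$, and (1) can be solved explicitly.

**Corollary 1** (Leaky case). *Here $c_-=1/c_+=\frac{1-\lambda}{1+\lambda}$. For $c_-<c<1$,*
$$\langle\varphi\rangle=\frac{1+c}2\log\frac{1+c}{1+c_-}+\frac{1-c}2\log\frac{1-c}{1-c_-},$$
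$$\max\varphi=c\operatorname{artanh}\frac{y_0}c-\operatorname{artanh}y_0,\qquad y_0=\sqrt{\frac{c^2-c_-^2}{1-c_-^2}} .$$

For $\lambda=0.9$, the training error vanishes as soon as $c>1/19$. At $c=1/2$, the training and test exponents are approximately $-0.106$ and $0.890$.

### 3.4. Fixed internal noise

The norm bound in case 2 of Theorem 1 cannot be replaced by a bound on the spectral radius. Among matrices with given eigenvalues, $c_-$ remains a threshold in the presence of noise.

**Corollary 2** (Noisy non-normal networks). *Let Assumptions 1–2 hold with $c<1$, $s=1$, $\|m\|=1$ and $\eta>0$ fixed. Almost surely,*
$$\liminf E_\eta\ge(1-c)\frac{\eta^2}{1+\eta^2}.$$
*If $(W,m)$ is controllable and $c>c_-$, then $W$ can be replaced by a similar matrix for which $E_\eta$ converges almost surely to this bound.*

This bound tends to zero with $\eta$. For $c<c_-$, by contrast, Theorem 1 gives a positive floor that is uniform over all $\eta$ and all similar matrices.

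## 4. Concluding Remarks

For forecasting, the effective size of a noiseless linear ESN is its maximal group delay. The classical threshold survives exactly when the group delay is asymptotically flat, which fails for Wigner and for leaky networks. Theorem 1 identifies a further benefit of internal noise: in a strictly contractive network, even very weak noise prevents the training error from vanishing before $n=T$.

Theorems 2 and 4 give exponents only. For $c<c_-$ we have not identified the limit of $E_0$, and we have shown that the test error is subexponential, not that it is bounded. The noiseless results presuppose exact arithmetic, and rounding or a ridge penalty may mask them in ill-conditioned networks. Non-Gaussian inputs and non-linear activations are not treated.

## Appendix A. Two Estimates

A *filter space* is a finite-dimensional real vector space $\mathcal H$ of rational functions with real coefficients and no pole in the closed unit disc. Its *density* is $d_{\mathcal H}=\sum_i|h_i|^2$, for any orthonormal basis $(h_i)$. By Cauchy–Schwarz, $|h|^2\le d_{\mathcal H}\|h\|^2$ for $h\in\mathcal H$.

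Let $Q=\prod_{i=1}^N(1-\mu_iz)$ be real with $|\mu_i|<1$, where $\mu_i=0$ is allowed. Then
$$d_{\mathcal P_N/Q}=\sum_iP_{\mu_i}=N-\Lambda\log|Q|^2.\tag{2}$$
To see this, take a controllable pair $(V,e)$ with eigenvalues $\mu_i$. The entries of $(I-zV)^{-1}e$ form a basis of $\mathcal P_N/Q$, so Lemma 1 with $\Gamma=ee^{\mathsf T}$ gives the first equality. The second follows from the Fourier expansions.

We use two standard inequalities.

- *Gaussian concentration.* If a centered Gaussian vector $Z$ has covariance at most $\varsigma^2I$, then $\|Z\|\le(\mathrm E\|Z\|^2)^{1/2}+\varsigma\sqrt{2T}$ with probability at least $1-e^{-T}$.
- *The geometric Brascamp–Lieb inequality* (Ball, 1989). If unit vectors $e_j$ and weights $c_j\ge0$ satisfy $\sum c_je_je_j^{\mathsf T}=I_N$, then $\int_{\mathbb R^N}\prod_jf(e_j^{\mathsf T}v)^{c_j}dv\le(\int_{\mathbb R}f)^N$ for every integrable $f\ge0$.

The next lemma compares the density of the parameters with that of the observations, frequency by frequency. Its last step uses the smoothing device of PAC-Bayesian proofs, as in Oliveira (2016).

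**Lemma 2** (Comparison of densities). *Let $G(\theta)\succeq0$ be a continuous real symmetric $N\times N$ matrix function with $\langle G\rangle=I_N$. Put $q_v=v^{\mathsf T}Gv$ and $d=\operatorname{tr}G$. Let $y_t\in\mathbb R^N$ be a centered stationary Gaussian sequence such that, for every $v$, the spectral density of $v^{\mathsf T}y_t$ lies between $q_v/B$ and $Bq_v$, where $B\ge1$.*

*Let $\mathcal K$ be a filter space with orthonormal basis $k_i=\sum_jk_{ij}z^j$, and let $Y$ be the matrix with rows $\sum_jk_{ij}y_{-j}^{\mathsf T}$. Suppose $d,d_{\mathcal K}\le LT$ and $1<\beta\le2$. Then, with probability at least $1-2e^{-T}$, for all $v\in\mathbb R^N$,*
$$\big\langle(d_{\mathcal K}-\beta d)\log(1+q_v)\big\rangle\le B\|Yv\|^2+CT(1+\log B),$$
*where $C$ depends only on $L$ and $\beta$.*

*Proof.* Denote the left side by $\Phi(v)$.

*Step 1: a fixed vector.* Rotate the basis $(k_i)$ so that $Yv$ has independent entries. Their variances are at least $\langle q_v|k_i|^2\rangle/B$. Jensen's inequality for the probability densities $|k_i|^2$ gives
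$$\mathrm E\,e^{-B\|Yv\|^2/2}\le\prod_i\big\langle(1+q_v)|k_i|^2\big\rangle^{-1/2}\le e^{-\frac12\langle d_{\mathcal K}\log(1+q_v)\rangle}.$$

*Step 2: a volume bound.* Suppose first that $G$ is piecewise constant, with spectral decomposition $\sum_j\gamma_je_je_j^{\mathsf T}$ on each piece. By concavity,
$$\sum_j\gamma_j\log\big(1+T(e_j^{\mathsf T}v)^2\big)\le d\log(1+Tq_v/d)\le d\log(1+q_v)+T .$$
Since $\langle G\rangle=I_N$, the Brascamp–Lieb inequality applies to the eigenvectors of all the pieces together. With $f(x)=(1+Tx^2)^{-\beta/2}$ it yields
$$\int_{\mathbb R^N}e^{-\frac\beta2\langle d\log(1+q_v)\rangle}dv\le e^T\big(C_\beta/\sqrt T\big)^N .$$
For continuous $G$, apply this to the averages of $G$ over small arcs and use Fatou's lemma.

*Step 3: two events.* Let $\mathcal I=\int\exp\big(\frac12\Phi(v)-\frac B2\|Yv\|^2\big)dv$. Since $N=\langle d\rangle\le LT$, Steps 1–2 and Markov's inequality give, with probability at least $1-e^{-T}$,
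$$\log\mathcal I\le CT-\tfrac N2\log T.$$
The spectral density matrix of $y$ has trace, and hence norm, at most $Bd$. So $\mathrm E\|Y\|_F^2\le BL^2T^2$, and the covariance matrix of the entries of $Y$ has norm at most $BLT$. Therefore $\|Y\|_F^2\le CBT^2$ with probability at least $1-e^{-T}$.

*Step 4: all vectors.* Work on both events, fix any $v$, and let $\Delta\sim\mathcal N(0,I_N/(B^2T))$. Jensen's inequality with respect to the law of $v+\Delta$ gives
$$\log\mathcal I\ge\tfrac12\mathrm E_\Delta\Phi(v+\Delta)-\tfrac B2\|Yv\|^2-\frac{\|Y\|_F^2}{2BT}+\frac N2\log\frac{2\pi e}{B^2T}.$$
The function $\log(1+x^2)$ is 1-Lipschitz, $\sqrt{q_v}$ is a seminorm in $v$, and $\langle\sqrt{q_\Delta}\rangle\le\|\Delta\|$. Hence $\Phi(v+\Delta)\ge\Phi(v)-2LT\|\Delta\|$, where $\mathrm E\|\Delta\|\le\sqrt L$. Comparing the two bounds on $\log\mathcal I$ proves the lemma. ∎

We mostly need the scalar case. For $h=\sum h_jz^j$ and a filter space $\mathcal K$, put
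$$\xi(h)=\sum_jh_ju_{T-j},\qquad[h]_{\mathcal K}=\max\{|\xi(hk)|:k\in\mathcal K,\ \|k\|=1\}.$$
Let $y$ consist of the outputs of an orthonormal basis of filters of $\mathcal H$ applied to $u$. If the spectral density of $u$ lies in $[1/B,B]$ and $d_{\mathcal H},d_{\mathcal K}\le LT$, then Lemma 2 gives, with probability at least $1-2e^{-T}$,
$$\big\langle(d_{\mathcal K}-\beta d_{\mathcal H})\log(1+|h|^2)\big\rangle\le B[h]_{\mathcal K}^2+CT(1+\log B)\quad\text{for all }h\in\mathcal H.\tag{3}$$

The second estimate turns a bound on $\mathcal M(h)=\langle\log(1+|h|^2)\rangle$ into a pointwise bound.

**Lemma 3** (From mean to maximum). *Let $h\in\mathcal H=\mathcal P_N/Q$, where all $|\mu_i|\le1-2\tau$ and $0<\tau\le\frac12$. Then, on the unit circle,*
$$\log|h|^2\le\frac2\tau\mathcal M(h)+8\tau\max d_{\mathcal H}.$$

*Proof.* Let $\mathcal B(z)=z^NQ(1/z)/Q(z)=\prod_i\frac{z-\mu_i}{1-\bar\mu_iz}$. The function $h^*(z)=\mathcal B(z)h(1/z)$ is analytic in the closed disc, and $|h^*|=|h|$ on the circle. By subharmonicity, $\log|h^*|^2\le2\mathcal M(h)/\tau$ on $|z|=1-\tau$.

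For $z=(1-\tau)e^{i\theta}$ we have $|z-\mu_i|\ge\frac12|e^{i\theta}-\mu_i|$, so
$$\log|\mathcal B(z)|^{-2}\le\sum_i\frac{(1-|z|^2)(1-|\mu_i|^2)}{|z-\mu_i|^2}\le8\tau d_{\mathcal H}(\theta).$$
The claimed bound therefore holds for $h$ on $|z|=1/(1-\tau)$. The maximum principle concludes. ∎

## Appendix B. Proof of Theorem 1

The vector $y_t=(u_{t+1},x_t)$ obeys a linear recursion with matrix $V=\begin{pmatrix}0&0\\m&W\end{pmatrix}$. Let $F$ be as in Lemma 1 with $\Gamma=\operatorname{diag}(1,\eta^2I_n)$. Then
$$F=ff^*+(0\oplus\eta^2F_1),\qquad f=\big(1,\ z(I-zW)^{-1}m\big),\qquad F_1=(I-zW)^{-1}(I-zW)^{-*}.$$
The spectral density of $v^{\mathsf T}y_t$ is within a factor $b$ of $v^{\mathsf T}Fv$.

It suffices to find $K\ge1$ and an even continuous weight $1/K\le w\le1$ such that
$$w\operatorname{tr}(\Sigma_w^{-1}F)\le(1-\delta/2)T,\qquad\text{where }\Sigma_w=\langle wF\rangle.\tag{4}$$
Indeed, apply Lemma 2 to $\Sigma_w^{-1/2}y_t$, with $G=w\Sigma_w^{-1/2}(\operatorname{Re}F)\Sigma_w^{-1/2}$, $B=bK$, $\mathcal K=\mathcal P_T$ and $\beta=1+\delta/2$. It gives, for all $v$,
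$$\frac{\delta^2}4\big\langle\log(1+|v^{\mathsf T}f|^2/K)\big\rangle\le\frac BT\sum_{t=0}^{T-1}(v^{\mathsf T}y_t)^2+C .$$
Take $v=(1,-\omega)/\sqrt{E'}$, where $\omega$ is a least-squares readout and $E'>E_\eta$. The right side is at most $B+C$. By Jensen's formula, $\langle\log|v^{\mathsf T}f|^2\rangle\ge-\log E'$. Thus $E'\ge K^{-1}e^{-4(B+C)/\delta^2}$, and we let $E'\downarrow E_\eta$.

*Case 1.* Take $w=1$. By Lemma 1, the left side of (4) is $d_V=1+d_W$.

*Case 2.* Put $K=\big(\frac{1+\sigma}{1-\sigma}\big)^2$, and note that $(1+\sigma)^{-2}I\preceq F_1\preceq(1-\sigma)^{-2}I$. Consider the compact convex set of real symmetric matrices $R$ with $\operatorname{tr}R=n$ and $R\succeq I/K$. With $w_R=1/\operatorname{tr}(R^{-1}F_1)$, the continuous map
$$R\mapsto n\langle w_RF_1\rangle/\operatorname{tr}\langle w_RF_1\rangle$$
sends this set into itself, so it has a fixed point by Brouwer's theorem. At that point let $w=w_R/\max w_R\in[1/K,1]$. The function $w\operatorname{tr}(\langle wF_1\rangle^{-1}F_1)$ is constant and has mean $n$, so it equals $n$.

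By the Schur complement formula, the lower right block of $\Sigma_w^{-1}$ is at most $\eta^{-2}\langle wF_1\rangle^{-1}$. The term $0\oplus\eta^2F_1$ therefore contributes at most $n$ to the left side of (4).

For the term $ff^*$, let $v=(v_0,v')\in\mathbb C^{1+n}$ and $a=v^{\mathsf T}f$. Since $\langle F_1\rangle\succeq I$,
$$v^{\mathsf T}\Sigma_w\bar v\ge(\|a\|^2+\eta^2\|v'\|^2)/K.$$
Split the Taylor series of $a$ after degree $j=\lceil\alpha T/\log(1/\sigma)\rceil$. As $\sigma^j\le\eta$, we get $|a|\le\sqrt{j+1}\,\|a\|+\eta\|v'\|/(1-\sigma)$. By Cauchy–Schwarz,
$$f^*\Sigma_w^{-1}f=\max_v\frac{|v^{\mathsf T}f|^2}{v^{\mathsf T}\Sigma_w\bar v}\le K\big(j+1+(1-\sigma)^{-2}\big).$$
This is at most $\delta T/2$ for $\alpha$ small and $T$ large, which proves (4). ∎

## Appendix C. Proof of Proposition 1

Problem (1) is an equilibrium problem in an external field (Saff and Totik, 1997). We give a direct proof, which also provides an upper bound needed below. Put $\nu_0=\ell_2-\ell_1$, so that $\langle\nu_0\rangle>0$.

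*Existence.* Let $\nu$ minimize $\langle(\nu-\nu_0)\Lambda^{-1}(\nu-\nu_0)\rangle$ over the nonempty, convex, weakly compact set
$$\{\nu\in L^2:\ 0\le\nu\le\ell_2,\ \langle\nu\rangle=\langle\nu_0\rangle\}.$$
Let $U=\frac12\Lambda^{-1}(\nu-\nu_0)$. Then $\nu$ also minimizes the linear functional $\nu'\mapsto\langle U\nu'\rangle$ on this set. Hence, for a suitable $\varphi=U-\text{const}$, we have $\nu=0$ almost everywhere on $\{\varphi>0\}$ and $\nu=\ell_2$ almost everywhere on $\{\varphi<0\}$.

On the latter set $2\Lambda\varphi=\ell_1$. With $\varphi_-=\max(-\varphi,0)$, this gives $2\langle\varphi_-\Lambda\varphi\rangle=\langle\varphi_-\ell_1\rangle$. On the other hand,
$$\langle\varphi_-\Lambda\varphi\rangle=\iint\frac{(\varphi_-(\theta)-\varphi_-(\theta'))(\varphi(\theta)-\varphi(\theta'))}{|e^{i\theta}-e^{i\theta'}|^2}\frac{d\theta\,d\theta'}{4\pi^2}\le0 .$$
So $\varphi_-=0$, and $\varphi$ solves (1) with $\nu=\nu_0+2\Lambda\varphi\le\ell_2$.

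*Uniqueness.* For a second solution $\varphi'$, with $\nu'=\nu_0+2\Lambda\varphi'$,
$$2\langle(\varphi-\varphi')\Lambda(\varphi-\varphi')\rangle=-\langle\varphi\nu'\rangle-\langle\varphi'\nu\rangle\le0,$$
so $\varphi-\varphi'$ is constant. Every solution has minimum zero, because $\langle\nu\rangle>0$. Hence $\varphi=\varphi'$, and $\varphi$ is even by symmetry. Finally, $\varphi=0$ solves (1) exactly when $\ell_1\le\ell_2$, that is, when $c\notin(c_-,c_+)$. ∎

We also need smooth approximations of $\varphi$. Call an even real-analytic function $\psi$ *admissible* if
$$\tilde\ell_1=\ell_1-\Lambda\psi>0\qquad\text{and}\qquad\tilde\ell_2=\ell_2+\Lambda\psi>0.$$
Writing $\nu_\psi=\tilde\ell_2-\tilde\ell_1=\nu_0+2\Lambda\psi$, this is equivalent to $|\nu_\psi|<\ell_1+\ell_2$.

**Lemma 4** (Approximation). *The function $\varphi$ is a uniform limit of admissible functions of each of the following types:*

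- *(a) $\psi\ge0$ and $\nu_\psi>0$ everywhere;*
- *(b) $\nu_\psi<0$ on $\{\psi\ge0\}$.*

*Proof.* The Poisson average $\nu_\varrho=P_\varrho*\nu$ is even and real-analytic. As $\varrho\uparrow1$, it satisfies $0<\nu_\varrho\le\ell_2+o(1)$, tends to $\nu$ in $L^2$, and tends to zero uniformly on compact subsets of $\{\varphi>0\}$.

For type (a), let $e=\frac12\Lambda^{-1}(\nu_\varrho-\nu)$ and $\psi=\varphi+e+\max|e|$. Then $\nu_\psi=\nu_\varrho$, so $\psi$ is real-analytic and has the required properties.

For type (b), fix $\delta>0$ and put
$$\nu'=(1+t)\nu_\varrho-t\langle\nu\rangle,\qquad e=\tfrac12\Lambda^{-1}(\nu'-\nu),\qquad\psi=\varphi+e-2\delta,$$
so that $\nu_\psi=\nu'$. Choose $t>0$ small and then $\varrho$ close to one. Then $\max|e|\le\delta$, $|\nu'|<\ell_1+\ell_2$, and $\nu'<0$ on $\{\varphi\ge\delta\}$. This last set contains $\{\psi\ge0\}$. ∎

## Appendix D. Proof of Theorems 2 and 4

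Both theorems follow from a statement about the random Hankel form $(f_1,f_2)\mapsto\xi(f_1f_2)$. This form is unchanged when a factor is moved from one argument to the other. We choose that factor so that the two densities become comparable, and then apply (3).

**Proposition 2** (Random Hankel forms). *For $i=1,2$, let $\mathcal H_i=\mathcal P_{N_i}/Q_i$, with all the $\mu$'s in a fixed compact subset of the open disc and $d_{\mathcal H_i}/T\to\ell_i$ uniformly. Almost surely, the following hold on the unit circle, with $o(T)$ uniform in $\theta$, $f_1$ and $f_2$.*

- *(a) Every $f_1\in\mathcal H_1$ satisfies $|f_1|^2\le e^{T\varphi+o(T)}[f_1]_{\mathcal H_2}^2$.*
- *(b) Every $f_2\in\mathcal H_2$ with $[f_2]_{\mathcal H_1}=0$ satisfies $|f_2|^2\le e^{-T\varphi+o(T)}\|f_2\|^2$.*
- *(c) There are $h_i\in\mathcal P_{N_i+1}/Q_i$ with $h_i(0)=1$ such that*
$$|h_1|^2=e^{T(\varphi-\langle\varphi\rangle)+o(T)},\qquad|h_2|^2=e^{-T(\varphi-\langle\varphi\rangle)+o(T)}.$$

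*Proof.* By Lemma 4 and a diagonal argument, it suffices to prove each statement with an admissible $\psi$ in place of $\varphi$. We take $\psi$ of type (a) for (a), and of type (b) for (b).

*Proof of (c).* Each $\tilde\ell_i$ is positive and real-analytic. So for some $\varrho<1$ it equals $P_\varrho*\chi_i$ with $\chi_i$ even, positive and continuous. Choose $N_i$ points on the circle of radius $\varrho$, symmetric under conjugation, whose counting measure divided by $T$ converges to $\chi_i\,d\theta/2\pi$. This is possible because $N_i/T\to\langle\ell_i\rangle=\langle\chi_i\rangle$.

Let $\tilde Q_i$ have these points as its $\mu$'s, and put
$$\tilde{\mathcal H}_i=\mathcal P_{N_i}/\tilde Q_i,\qquad h_i=\tilde Q_i/Q_i,\qquad\text{so that }\mathcal H_i=h_i\tilde{\mathcal H}_i .$$
By (2), $d_{\tilde{\mathcal H}_i}/T\to\tilde\ell_i$ uniformly and $\Lambda\log|h_i|^2=d_{\mathcal H_i}-d_{\tilde{\mathcal H}_i}$. Also $\langle\log|h_i|^2\rangle=0$. Applying $\Lambda^{-1}$ proves (c).

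In particular $|h_1h_2|=e^{o(T)}$. Hence $\tilde\xi(h)=\xi(h_1h_2h)$ is the functional associated with a stationary Gaussian sequence whose spectral density lies in $[1/B,B]$, with $B=e^{o(T)}$. By the Borel–Cantelli lemma, (3) holds for $\tilde\xi$ and the spaces $\tilde{\mathcal H}_1,\tilde{\mathcal H}_2$, in either order, for all large $n$. Its last term is $o(T^2)$.

Lemma 3, with $\tau\to0$ slowly, shows that on these two spaces
$$\mathcal M(h)=o(T)\quad\Longrightarrow\quad\max|h|\le e^{o(T)}.\tag{5}$$

*Proof of (a).* Choose $\beta>1$ with $\tilde\ell_2-\beta\tilde\ell_1>0$ everywhere. For $k\in\tilde{\mathcal H}_2$ of unit norm,
$$|\tilde\xi(kf_1/h_1)|=|\xi(f_1h_2k)|\le[f_1]_{\mathcal H_2}\max|h_2| .$$
Let $t>\sqrt B\,[f_1]_{\mathcal H_2}\max|h_2|$ and $h=f_1/(th_1)$. Then (3) gives $\mathcal M(h)=o(T)$, and (5) gives $|f_1|\le t|h_1|e^{o(T)}$. Since $\psi\ge0$, we have $\max|h_2|^2\le e^{T\langle\psi\rangle+o(T)}$. Letting $t$ decrease to its lower bound proves (a).

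*Proof of (b).* Choose $\beta>1$ with $\tilde\ell_1-\beta\tilde\ell_2>0$ on the compact set $\{\psi\ge0\}$. Normalize $\|f_2\|=1$, and let $h=e^{T\langle\psi\rangle/2}f_2/h_2\in\tilde{\mathcal H}_2$. Then $|h|^2=|f_2|^2e^{T\psi+o(T)}$, and $\tilde\xi(hk)=0$ for all $k\in\tilde{\mathcal H}_1$. By (3),
$$\big\langle(d_{\tilde{\mathcal H}_1}-\beta d_{\tilde{\mathcal H}_2})\log(1+|h|^2)\big\rangle\le o(T^2).$$
On $\{\psi<0\}$ the logarithm is $o(T)$, because $|f_2|^2\le d_{\mathcal H_2}=O(T)$. On $\{\psi\ge0\}$ the weight is at least a positive constant times $T$. Hence $\mathcal M(h)=o(T)$, and (5) proves (b). ∎

**The readout as a filter.** Let $\eta=0$ and $D(z)=\det(I-zW)$. By controllability, the map $\omega\mapsto a_\omega=1-z\omega^{\mathsf T}(I-zW)^{-1}m$ is a bijection onto
$$\mathcal A=1+z\mathcal P_n/D=\{a\in\mathcal P_{n+1}/D:a(0)=1\}.$$
The residual at time $t$ is $\xi(z^{T-1-t}a_\omega)$. Therefore
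$$TE_0=\min_{a\in\mathcal A}[a]_{\mathcal P_T}^2,\qquad\hat E_0(\omega)=\langle s|a_\omega|^2\rangle .$$
Jensen's formula gives
$$\langle\log|a|^2\rangle\ge0\quad\text{for all }a\in\mathcal A.\tag{6}$$
The values of $\xi$ on an orthonormal family have covariance at most $bI$. So, with probability at least $1-e^{-T}$,
$$\xi(h)^2\le C(n+T)\|h\|^2\quad\text{for all }h\in\mathcal P_{n+T}/D.\tag{7}$$

Suppose $n<T$ and $E_0>0$. Let $a$ be a least-squares filter, and let
$$g=(TE_0)^{-1/2}\sum_{j=0}^{T-1}\xi(z^ja)z^j$$
be its normalized residual. Then $\|g\|=1$ and $\xi(ga)=\sqrt{TE_0}$. The normal equations read
$$\xi(zfg)=0\quad\text{for all }f\in\mathcal P_n/D.\tag{8}$$
Thus $\xi(ga')=\xi(ga)$ for every $a'\in\mathcal A$, and (7) yields
$$E_0\le C\|ga'\|^2\quad\text{for all }a'\in\mathcal A.\tag{9}$$

**Case $c<1$.** Apply Proposition 2(a) with $\mathcal H_1=\mathcal P_{n+1}/D$ and $\mathcal H_2=\mathcal P_T$. It shows that $[\,\cdot\,]_{\mathcal P_T}$ is a norm on $\mathcal H_1$ for large $n$. Hence $X$ has rank $n$, the readout is unique, and $E_0>0$. It also gives
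$$|a|^2\le E_0\,e^{T\varphi+o(T)}.\tag{10}$$
By (6), $E_0\ge e^{-T\langle\varphi\rangle-o(T)}$.

For the converse, apply the proposition to the functional $\xi(z\,\cdot)$, with $\mathcal H_1=\mathcal P_n/D$ and $\mathcal H_2=\mathcal P_T$. By (8) and (b), $|g|^2\le e^{-T\varphi+o(T)}$. Taking $a'=h_1$ in (9) gives $E_0\le e^{-T\langle\varphi\rangle+o(T)}$. This proves Theorem 2.

Now (10) reads $\frac1T\log|a|^2\le\varphi-\langle\varphi\rangle+o(1)$. The left side has nonnegative mean by (6), while $\varphi-\langle\varphi\rangle$ has mean zero. Hence $\frac1T\log|a|^2\to\varphi-\langle\varphi\rangle$ in $L^1$. The pointwise bound gives
$$\limsup\tfrac1T\log\|a\|^2\le\max\varphi-\langle\varphi\rangle.$$
Jensen's inequality on a small arc around a maximizer of $\varphi$ gives the matching lower bound. Since $1/b\le s\le b$, item 1 of Theorem 4 follows.

**Case $c>1$.** An interpolating filter $a\in\mathcal A$ has $[a]_{\mathcal P_T}=0$. Proposition 2(b), with $\mathcal H_1=\mathcal P_T$ and $\mathcal H_2=\mathcal P_{n+1}/D$, combines with (6) to give $\|a\|^2\ge e^{T\langle\varphi\rangle-o(T)}$.

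For the converse, apply the proposition to $\xi(z\,\cdot)$, with $\mathcal H_1=\mathcal P_T$ and $\mathcal H_2=\mathcal P_n/D$. By (7), (a) and (c), every $f_1\in\mathcal P_T$ satisfies
$$\xi(h_2f_1)^2\le CT\|h_2f_1\|^2\le e^{T\langle\varphi\rangle+o(T)}\max_{f_2\in\mathcal H_2,\ \|f_2\|=1}\xi(zf_2f_1)^2 .$$
By finite-dimensional duality, there is $f_2\in\mathcal H_2$ with $\|f_2\|^2\le e^{T\langle\varphi\rangle+o(T)}$ and $\xi(zf_2f_1)=\xi(h_2f_1)$ for all $f_1\in\mathcal P_T$. The filter $a=h_2-zf_2$ lies in $\mathcal A$ and interpolates. Since $\varphi\ge0$, it satisfies $\|a\|^2\le e^{T\langle\varphi\rangle+o(T)}$. This proves item 2. The final assertion of Theorem 4 follows from Proposition 1. ∎

## Appendix E. Proof of Theorem 3

We keep the notation of Appendix D and use (3) with $\beta=2$. All constants depend only on $b$.

**Item 1.** Let $\tau=8(n+1)/T\le\frac12$ and $D_1(z)=D((1-2\tau)z)$. For $|\zeta|\le1$ we have $|1-\zeta|/|1-(1-2\tau)\zeta|\le(1-\tau)^{-1}$. Hence $M=\max|D/D_1|\le e^{2\tau n}$. Take
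$$\mathcal H=\mathcal P_{n+1}/D_1,\qquad\mathcal K=D_1\mathcal P_{T-n}.$$
By (2), $d_{\mathcal H}\le(n+1)/\tau=T/8$. The space $\mathcal K$ has codimension $n$ in $\mathcal P_T$, so $T-d_{\mathcal K}$ is nonnegative with mean $n$.

Let $a$ be a least-squares filter, let $E'>E_0$, and put $h=aD/(D_1M\sqrt{E'})\in\mathcal H$. For $k\in\mathcal K$, the function $kD/D_1$ lies in $\mathcal P_T$ and has norm at most $M\|k\|$. Thus $[h]_{\mathcal K}^2\le T$, and (3) gives
$$\tfrac34T\mathcal M(h)-n\log(1+\max|h|^2)\le CT .$$
By Lemma 3, $\log(1+\max|h|^2)\le1+2\mathcal M(h)/\tau+\tau T$. Since $2n/\tau\le T/4$, we obtain $\mathcal M(h)\le C(1+n^2/T)$. Jensen's formula gives $\mathcal M(h)\ge-\log(M^2E')$, and $\log M\le Cn^2/T$. Letting $E'\downarrow E_0$ proves item 1.

**Item 2.** We may assume $E_0>0$. We may also assume $n\ge C_0\sqrt T$ for a large constant $C_0$, since otherwise (9) with $a'=1$ suffices. Put $\epsilon=n/(4000T)$, $j=\lfloor n/4\rfloor$ and $\zeta=\frac{1-z}{1+z}$. On the circle $\zeta$ is imaginary, and with $x=|\zeta|$,
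$$P_\lambda=\frac{\epsilon(1+x^2)}{\epsilon^2+x^2}.$$

We first show that the residual $g$ is small at low frequencies. Take
$$\mathcal H=\frac{\mathcal P_T}{(1-\lambda z)^j},\qquad\mathcal K=\frac{z\mathcal P_n}{(1-\lambda z)^{n-j}}.$$
By (2), both densities are at most $4001T$, and $d_{\mathcal K}-2d_{\mathcal H}\ge nP_\lambda/4-2T$. Let $h\in\mathcal H$ be the positive multiple of $g/(1-\lambda z)^j$ for which
$$|h|^2=|g|^2\Big(\frac{nP_\lambda}{12T}\Big)^j .$$
By (8), $[h]_{\mathcal K}=0$. Where $nP_\lambda\ge12T$, the weight in (3) is at least $T$. Elsewhere it is at least $-2T$, and $\log(1+|h|^2)\le|g|^2$. Hence $\mathcal M(h)\le C$.

Lemma 3 applies with $\tau=T^{-1/2}$, because $1-\lambda\ge\epsilon\ge2\tau$. It gives $|h|^2\le e^{C\sqrt T}$. For $x\le3\epsilon$ we have $nP_\lambda/(12T)\ge4000/120>32$. So, if $C_0$ is large enough,
$$|g|^2\le32^{-j}e^{C\sqrt T}\le16^{-j}\quad\text{on }\{x\le3\epsilon\}.$$

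We now choose a filter that exploits this gap. Let
$$S(z)=\frac{\zeta^2+2\sqrt2\,\epsilon\zeta+4\epsilon^2}{(\zeta+\epsilon)^2}\in\frac{\mathcal P_3}{(1-\lambda z)^2},\qquad|S|^2=\frac{x^4+16\epsilon^4}{(x^2+\epsilon^2)^2}.$$
On the circle, $|S|^2\le16$ everywhere and $|S|\le1$ for $x\ge3\epsilon$. Moreover $S(0)\ge1+\epsilon/2$. Since $2j\le n$, the filter $a'=(S/S(0))^j$ lies in $\mathcal A$, and
$$\|ga'\|^2\le2(1+\epsilon/2)^{-2j}\le2e^{-\gamma n^2/T}.$$
Inequality (9) concludes. ∎

## Appendix F. Proof of the Corollaries

**Corollary 1.** The values of $c_\pm$ are immediate from $p=P_\lambda$. In the disc, let $\zeta=\frac{1-z}{1+z}$ and
$$y(z)=\Big(\frac{c^2-c_-^2+(1-c^2)\zeta^2}{1-c_-^2}\Big)^{1/2},\qquad H=c\log\Big|\frac{y+c}{y-c}\Big|-\log\Big|\frac{y+1}{y-1}\Big| .$$
With the principal branch, $y$ is analytic and injective, $\operatorname{Re}y>0$, $y(0)=1$ and $y(\lambda)=c$. The logarithmic singularities therefore cancel in
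$$\Phi=\frac12\Big(H-\log|z|+c\log\Big|\frac{z-\lambda}{1-\lambda z}\Big|\Big),$$
which is harmonic in the disc. On the circle, $\Phi=H/2$ and $1-cP_\lambda+2\Lambda\Phi=\partial_rH$, the outward derivative.

On the arc where $y$ is real, we have $0\le y\le y_0<c$ and
$$\Phi=c\operatorname{artanh}(y/c)-\operatorname{artanh}y.$$
This is nonnegative and increasing in $y$. The Cauchy–Riemann equations give $\partial_rH=0$ there.

On the complementary arc, $y$ is imaginary and $H=0$. There $\partial_rH\ge0$, because
$$\frac{\partial H}{\partial\operatorname{Re}y}=\frac{2c^2}{c^2+|y|^2}-\frac2{1+|y|^2}\le0 .$$
At the endpoints of the arcs, $H$ is the real part of a power series in $y$ starting at $y^3$. So $\Phi$ is $C^1$ up to the boundary, and its boundary values solve (1). The formula for $\max\varphi$ follows. Finally $\langle\varphi\rangle=\Phi(0)$, which is evaluated using $|y-1|\sim2|z|\frac{1-c^2}{1-c_-^2}$ as $z\to0$. ∎

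**Corollary 2.** Let $\tilde u_t=u_t+\eta m^{\mathsf T}\varepsilon_t$ and $u'_t=u_t-\tilde u_t/(1+\eta^2)$. The sequence $u'$ is white with variance $\eta^2/(1+\eta^2)$. It is independent of the drive $(mu_t+\eta\varepsilon_t)_t$, which determines $X$ and $\tilde u$. Given the drive, $TE_\eta$ is thus $\eta^2/(1+\eta^2)$ times a noncentral chi-square variable with at least $T-n$ degrees of freedom. This proves the lower bound.

Now replace $W$ by $Z_KWZ_K^{-1}$, where $Z_K=mm^{\mathsf T}+K(I-mm^{\mathsf T})$. Changing the state to $Z_K^{-1}x_t$ leaves the training error unchanged. As $K\to\infty$, this state converges to that of the noiseless network $(W,m)$ driven by $\tilde u$.

For that limiting network, Theorem 2 shows that the noncentrality is $o(T)$, and Appendix D shows that its state matrix has rank $n$ for large $n$. Its training error therefore tends to the stated bound. The training error is continuous at matrices of rank $n$. We can thus choose $K=K_n$ so that the event that the rank is $n$ and the two errors differ by more than $1/n$ has probability at most $n^{-2}$. The Borel–Cantelli lemma concludes. ∎
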